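\documentclass[conference,onecolumn,12pt]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Lb}{\bar{\mathbf{L}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tp}{^{\mathsf{T}}}

\begin{document}
\title{Communicating the Difference of Many Correlated Gaussian Sources Over a MAC: Exact Distortion in Large Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies $K$ transmitters of equal power that observe Gaussian sources with equal variances and a common correlation $\rho\in[0,1)$. They share a Gaussian multiple access channel (MAC), whose receiver estimates the sum of one half of the sources minus the sum of the other half. With one channel use per sample, and for any fixed $\rho$ and per-user signal to noise ratio (SNR), uncoded transmission is shown to attain exactly the least mean squared error among codes of all block lengths once $K$ is large enough. The same is proved for general covariance matrices and linear functions under a regularity condition, with powers matched to the coefficients. For large $K$, uncoded transmission of the difference is optimal at all SNRs simultaneously if $\rho<1/2$, and is not if $\rho>1/2$. With unlimited bandwidth and fixed total energy $\En$ per sample, the least normalized distortion tends to $1/(1+\kappa(\rho)\En)$ as $K\to\infty$, where $\kappa(\rho)=(1-\rho)\max_{k\ge1}k\rho^{k-1}$. A tensor product coding scheme attains this limit.
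\end{abstract}

\section{Introduction}
We consider the distributed transmission of a linear function of correlated Gaussian sources over a Gaussian MAC under mean squared error. The basic example is a difference of positively correlated sources. If the sources are sent uncoded, the channel forms the desired function, but the power spent on their common part cancels at the receiver. The question is how much of this power a code can recover.

Soundararajan and Vishwanath posed this question for two users \cite{SV2008}, \cite{SV2012}. They obtained a lower bound by revealing the common part to the receiver, following \cite{Wagner2008}, and gave a lattice scheme within a factor of two of it above an SNR threshold. They also suggested that correlating the channel inputs through a common dither might do better. Other schemes are compared in \cite{Rajesh2009}. For the difference between two halves of $K$ sources at per-user SNR $P$, the calculations of \cite{SV2008} bound the least normalized distortion $D^*$ by
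\begin{equation}\label{eqn:old}
\frac{1}{1+KP}\le D^*\le\min\left\{\frac{1}{1+(1-\rho)KP},\ \frac{K}{1+KP}\right\}.
\end{equation}
The two upper bounds come from uncoded transmission and lattice coding.

Uncoded transmission is known to be optimal for sums of independent sources \cite{Nazer2007}, for a symmetric sensor network \cite{Gastpar2008}, for a bivariate source at low SNR \cite{Lapidoth2010}, and under the matching conditions of \cite{Tian2015}. In these results the uncoded signals are nonnegatively correlated, so that no code delivers more power to the receiver. For a difference, even independent codewords deliver more power than the uncoded signals. A converse must therefore show that this extra power cannot be used. The minimum energy for reconstructing the sources themselves is studied in \cite{Jiang2013}.

We prove the following results for large networks.
\begin{enumerate}
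\item We derive a lower bound on distortion for all block lengths and bandwidths (Theorem \ref{thm:lower}). It rests on the fact that, given suitable side information, the part of the received signal that is uncorrelated with the desired function contributes only $O(K^{-1/12})$ nats per unit of its energy.
\item We show that the first upper bound in (\ref{eqn:old}) holds with equality for every fixed $\rho\in[0,1)$ and $P>0$ once $K$ is large enough. This is a case of Theorem \ref{thm:uncoded}, which covers every covariance matrix and linear function satisfying condition (\ref{eqn:regular}) below, with matched powers and one channel use per sample. The correlations may have either sign.
\item We show that $\rho=1/2$ is a sharp threshold for the difference. For large $K$, uncoded transmission is optimal at all SNRs if $\rho<1/2$, and strictly suboptimal at small total SNR if $\rho>1/2$ (Theorems \ref{thm:uncoded} and \ref{thm:tensor}).
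\item We find the limit as $K\to\infty$ of the least distortion of the difference, with unlimited bandwidth and fixed total energy (Theorem \ref{thm:tensor}). For $\frac{k-1}{k}\le\rho\le\frac{k}{k+1}$ it is attained by polynomial encoders of degree $k$. In this limit, correlation costs less than a factor $e$ in energy, whereas uncoded transmission loses a factor $1/(1-\rho)$.
\end{enumerate}
The required number of users is large and has not been optimized. The results do not settle the case $K=2$.

Section \ref{sec:model} fixes the model and notation, and Section \ref{sec:lower} proves the lower bound. Section \ref{sec:uncoded} treats uncoded transmission, Section \ref{sec:tensor} presents the tensor product scheme, and Section \ref{sec:conc} concludes.

\section{System Model and Notation}\label{sec:model}
Boldface capitals are matrices, and logarithms are natural. We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the Euclidean or Frobenius norm and inner product, and $|\cdot|_\op$ and $|\cdot|_*$ for the operator and nuclear norms. For a random vector or matrix, $\|X\|^2=\E|X|^2$. A \emph{Gaussian family} with covariance $\m\Gamma$ is a list of random vectors in $\mathbb{R}^n$ whose $n$ time slices are independent and $\mathcal N(0,\m\Gamma)$.

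The sources $S_1,\dots,S_K$, $K\ge2$, form a Gaussian family with covariance $\m\Sigma$, where $\Sigma_{ii}=1$. For a coefficient vector $c\in\mathbb{R}^K$, the receiver wants the standard Gaussian vector
\begin{equation*}
Z=\frac1\Delta\sum_{i=1}^Kc_iS_i,\qquad \Delta^2=c\tp\m\Sigma c.
\end{equation*}
Transmitter $i$ maps $S_i$ to $X_i\in\mathbb{R}^m$ with $\|X_i\|^2\le nc_i^2P$. The receiver observes
\begin{equation*}
Y=X_1+\dots+X_K+W,
\end{equation*}
where $W$ is independent standard Gaussian noise. Its estimate $\hat Z$ has distortion $D=\|Z-\hat Z\|^2/n$. The terminals may use private or shared randomness $\omega$, such as dithers, independent of the sources and noise. The energy constraint is averaged over $\omega$. Let $D^*$ be the infimum of $D$ over all codes with $m=n$, and let $D_\infty$ be the infimum with $m$ unrestricted. In both cases $n$ is arbitrary. By the Gaussian rate distortion bound,
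\begin{equation}\label{eqn:rd}
D\ge\exp\left(-\tfrac2nI(Z;Y|\omega)\right).
\end{equation}
We write $s=P\Delta^2$ for the received SNR of uncoded transmission.

For $\delta\in(0,1]$, the pair $(\m\Sigma,c)$ is \emph{$\delta$-regular} if
\begin{equation}\label{eqn:regular}
\m\Sigma\succeq\delta\m I,\qquad \delta\le|c_i|\le1,\qquad \delta\le c_i(\m\Sigma c)_i\le1/\delta\quad\text{for all }i.
\end{equation}
The last condition says that each term $c_iS_i$ has positive, bounded covariance with the whole sum. The largest eigenvalue of $\m\Sigma$ may be of order $K$. We assume (\ref{eqn:regular}) throughout. The symbols $C,C_1,C_2,\dots$ denote positive constants that depend only on $\delta$, and $C$ may change from line to line. We put $\epsilon=K^{-1/12}$.

In the \emph{difference model}, $K$ is even, $\Sigma_{ij}=\rho\in[0,1)$ for $i\ne j$, and half of the $c_i$ equal $1$ while the others equal $-1$. Then $\m\Sigma c=(1-\rho)c$, and the model is $(1-\rho)$-regular. The total energy per sample is $\En=KP$, and $s=(1-\rho)\En$. We define
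\begin{equation*}
\kappa(\rho)=(1-\rho)\max_{k=1,2,\dots}k\rho^{k-1}.
\end{equation*}

Three standard facts will be used.

\emph{Fact 1 (\cite{Talagrand1996}, \cite{Gross1975}).} If $\nu_0$ is the standard Gaussian law, $\mathcal W_2$ the quadratic Wasserstein distance and $\mathrm{KL}$ the relative entropy, then
\begin{equation*}
\mathcal W_2^2(\nu,\nu_0)\le2\,\mathrm{KL}(\nu\|\nu_0)\le\E_\nu\left|\nabla\log\frac{d\nu}{d\nu_0}\right|^2,
\end{equation*}
the second inequality being for smooth positive densities. The first implies $\|\E[V|O]\|^2\le2I(V;O)$ for standard Gaussian $V$ and any observation $O$.

\emph{Fact 2 (\cite{Guo2005}).} If $\|X\|<\infty$, then
$I(X;\sqrt tX+W)=\frac12\int_0^t\mmse(X|\sqrt\tau X+W)\,d\tau\le\frac t2\|X\|^2$, where $\mmse(X|O)=\|X-\E[X|O]\|^2$.

\emph{Fact 3.} Let $\hat g_{i,k}$ be the vector of degree $k$ coefficients of $g_i$ in the orthonormal Hermite basis. Mehler's formula states that $\E\ip{g_i(S_i)}{g_j(S_j)}=\sum_k\Sigma_{ij}^k\ip{\hat g_{i,k}}{\hat g_{j,k}}$. Schur's inequality for entrywise products of positive semidefinite matrices states that $\lambda_{\max}(\m M\circ\m M')\le\lambda_{\max}(\m M)\max_iM'_{ii}$. Consequently, if $g_i$ is a centered function of the $i$th member of any Gaussian family with correlation matrix $\m R$, then
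\begin{equation}\label{eqn:var}
\Big\|\sum_ig_i\Big\|^2\le\lambda_{\max}(\m R)\sum_i\|g_i\|^2.
\end{equation}

\section{Lower Bound on Distortion}\label{sec:lower}
\subsection{Side information}
As in \cite{SV2008} and \cite{Wagner2008}, we give the receiver a part of the sources that is independent of $Z$. Put
\begin{equation*}
d=\frac{\m\Sigma c}{\Delta},\qquad p_i=\frac{c_id_i}{\Delta},\qquad
\m\Gamma=dd\tp+\ell\left(\m I-\frac{cc\tp}{|c|^2}\right),\qquad \m\Theta=\m\Sigma-\m\Gamma,
\end{equation*}
where $\ell=\lambda_{\min}(\m\Sigma)$. Then $\sum_ip_i=1$, and (\ref{eqn:regular}) gives
\begin{equation}\label{eqn:sizes}
\delta K\le\Delta^2\le\frac K\delta,\qquad |d_i|\le\frac C{\sqrt K},\qquad \frac1{CK}\le p_i\le\frac CK,\qquad \frac1C\m I\preceq\m\Gamma\preceq C\m I.
\end{equation}
To check the lower bound on $\m\Gamma$, write $x=x_\perp+ac/|c|$ with $x_\perp\perp c$. Then $x\tp\m\Gamma x=\ell|x_\perp|^2+(d\tp x)^2$, while $\sqrt\delta\,|a|\le|d\tp x|+|d||x_\perp|$.

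For every $x$,
\begin{equation*}
x\tp(\m\Sigma-dd\tp)x=\min_a\,(x-ac)\tp\m\Sigma(x-ac)\ge\ell\min_a|x-ac|^2,
\end{equation*}
so $\m\Theta\succeq0$. Also $\m\Theta c=0$. We may therefore write $S_i=A_i+U_i$, where $A$ and $U$ are independent Gaussian families with covariances $\m\Theta$ and $\m\Gamma$, and
\begin{equation*}
Z=\frac1\Delta\sum_ic_iU_i,\qquad \E[U_iZ\tp]=d_i\m I.
\end{equation*}
The side information is $A$. In the difference model, $\m\Gamma=(1-\rho)\m I$ and $\Theta_{ij}=\rho$ for all $i,j$, so $A$ is the common part.

\subsection{An approximate Stein identity}
If $T$ and $N$ are centered and jointly Gaussian, integration by parts gives $\E\ip T\psi=\ip{\E[TN\tp]}{\E[\psi W\tp]}$ for every function $\psi$ of $N+W$. We show that this nearly holds when $N$ is a sum of many independent terms, with an error that does not depend on the dimension. The projection step is in the spirit of the variance drop arguments in \cite{ABBN2004} and \cite{Madiman2007}.

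\begin{lemma}\label{lem:stein}
Let $V_1,\dots,V_K,W$ be independent standard Gaussian vectors. Let $N_i$ be a function of $V_i$, and put $N=\sum_iN_i$ and $w=\sum_i\|N_i\|^2<\infty$. Let $T=\sum_i\m B_iV_i$ for fixed matrices with $|\m B_i|_\op\le K^{-1/2}$, and put $\m C=\E[TN\tp]$. For every square integrable function $\psi$ of $N+W$, with $\m H=\E[\psi W\tp]$,
\begin{equation}\label{eqn:stein}
\big|\E\ip T\psi-\ip{\m C}{\m H}\big|\le K^{-1/3}w|\m H|_\op+2K^{-1/6}\sqrt w\,\|\psi\|.
\end{equation}
Moreover,
\begin{equation}\label{eqn:steincor}
\big\|\E[T|N+W]\big\|^2\le2|\m C|^2+10K^{-1/3}w.
\end{equation}
\end{lemma}
\begin{proof}
Let $\eta=K^{-1/3}$, and split $W=G+G'$ into independent Gaussian parts of variances $\eta$ and $1-\eta$. Put $O_i=N_i+G$ and $\mu_i=\E[\m B_iV_i|O_i]$. Facts 1 and 2 give $\|\mu_i\|^2\le\|N_i\|^2/(K\eta)$, so
\begin{equation}\label{eqn:mu}
\sum_i\|\mu_i\|^2\le K^{-2/3}w.
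\end{equation}
Let $\psi_i=\E[\psi|V_i,G]$ and $\psi_0=\E[\psi|G]$. Since $N+W-O_i$ is independent of $(V_i,G)$, the vector $\psi_i$ is a function of $O_i$. Using also $\E\mu_i=0$, we get
\begin{align*}
\E\ip{\m B_iV_i}{\psi}&=\E\ip{\mu_i}{\psi_i}\\
&=\E\ip{\mu_i}{\psi_i-\psi_0}+\E\ip{\mu_i}{\psi_0-\E\psi-\m HG}+\E\ip{\mu_i}{\m HG}.
\end{align*}
We sum each of the three terms over $i$, using (\ref{eqn:mu}) and the Cauchy--Schwarz inequality.

The vectors $\psi_i-\psi_0$ are projections of $\psi$ onto mutually orthogonal subspaces. Hence the first sum is at most $K^{-1/3}\sqrt w\|\psi\|$ in absolute value.

Passing from $\E[\psi|W]$ to $\psi_0$ multiplies the norm of the degree $k$ Hermite component by $\eta^{k/2}$. The components of $\psi_0$ of degrees $0$ and $1$ are $\E\psi$ and $\m HG$. Thus $\|\psi_0-\E\psi-\m HG\|\le\eta\|\psi\|$, and the second sum is at most $\eta\|\psi\|\sum_i\|\mu_i\|\le K^{-1/6}\sqrt w\|\psi\|$ in absolute value.

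Finally, $\E[\mu_iG\tp]=\E[\mu_iO_i\tp]-\E[\mu_iN_i\tp]=\E[\m B_iV_iN_i\tp]-\E[\mu_iN_i\tp]$. The third sum is therefore $\ip{\m C}{\m H}-\sum_i\E\ip{\mu_i}{\m HN_i}$, which is within $K^{-1/3}w|\m H|_\op$ of $\ip{\m C}{\m H}$. This proves (\ref{eqn:stein}).

Now take $\psi=\E[T|N+W]$. Then $|\m H|_\op\le1$ because $\Cov(T)\preceq\m I$, and $|\m H|\le\|\psi\|$ by Bessel's inequality. So $\|\psi\|^2\le(|\m C|+2K^{-1/6}\sqrt w)\|\psi\|+K^{-1/3}w$, which implies (\ref{eqn:steincor}).
\end{proof}

\subsection{Signals that are uncorrelated with the desired function}
In the next two lemmas, $N_i\in\mathbb{R}^m$ is a centered function of $U_i$, $N=\sum_iN_i$, and $w=\sum_i\|N_i\|^2<\infty$. By (\ref{eqn:var}) and (\ref{eqn:sizes}), $\|N\|^2\le Cw$.

\begin{lemma}\label{lem:indep}
If $\E[NZ\tp]=0$, then $I(Z;N+W)\le CK^{-1/6}w$.
\end{lemma}
\begin{proof}
Since $I(Z;N+W)\le\|N\|^2/2\le Cw$, we may assume that $K$ exceeds any given constant. We first set aside a few users, so that the remaining sources are nondegenerate given $Z$. Let $\mathcal B$ consist of the $\lceil K^{5/6}\rceil$ indices with the smallest $\|N_i\|$, and let $b=|\mathcal B|/K$. Then $\sum_{i\in\mathcal B}\|N_i\|^2\le bw$. Split $W$ into two independent halves, and reveal the signals of $\mathcal B$ and of its complement separately, each with one half of the noise. The chain rule, Fact 2 and (\ref{eqn:var}) give
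\begin{equation}\label{eqn:split}
I(Z;N+W)\le I(Z;Y^\circ)+Cbw,\qquad Y^\circ=\sqrt2\sum_{i\notin\mathcal B}N_i+W^\circ,
\end{equation}
with $W^\circ$ standard Gaussian.

Given $Z$, the family $U$ has covariance $\ell(\m I-cc\tp/|c|^2)$. Its restriction to the complement of $\mathcal B$ has least eigenvalue $\ell\sum_{i\in\mathcal B}c_i^2/|c|^2$, which is at least $v=\delta^3b$. Hence we can write
\begin{equation*}
U_i=\tilde U_i+\sqrt v\,V_i,\qquad \tilde U_i=d_iZ+R_i\qquad(i\notin\mathcal B),
\end{equation*}
where $Z$, the Gaussian family $R$, and the standard Gaussian vectors $V_i$ are independent. Put $T=\sum_{i\notin\mathcal B}d_iV_i$. Differentiating the Gaussian density of the $U_i$ given $(Z,R)$ shows that the conditional density of $Y^\circ$ satisfies $\nabla_z\log p(Y^\circ|Z,R)=v^{-1/2}\E[T|Y^\circ,Z,R]$. Apply the second inequality of Fact 1 to the law of $Z$ given $(Y^\circ,R)$. Then apply (\ref{eqn:steincor}), conditionally on $(Z,R)$, to $T$ divided by a constant. We obtain
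\begin{equation}\label{eqn:lsi}
I(Z;Y^\circ)\le I(Z;Y^\circ|R)\le\frac{\|\E[T|Y^\circ,Z,R]\|^2}{2v}\le\frac{\|\m C\|^2+CK^{-1/3}w}{v},
\end{equation}
where $\m C=\sqrt2\sum_{i\notin\mathcal B}d_i\E[V_iN_i\tp|\tilde U_i]$.

Bessel's inequality gives $\|\E[V_iN_i\tp|\tilde U_i]\|\le\|N_i\|$. For large $K$ we have $v\le\lambda_{\min}(\m\Gamma)/2$, so the correlation matrix of $\tilde U$ has norm at most $C$. Thus $\|\m C-\E\m C\|^2\le Cw/K$ by (\ref{eqn:var}).

To bound the mean, put $\m J_i=\E[U_iN_i\tp]/\Gamma_{ii}$. Regression on $U_i$ gives $\E[V_iN_i\tp]=\sqrt v\,\m J_i$ for $i\notin\mathcal B$, and $\E[ZN_i\tp]=d_i\m J_i$ for all $i$. The hypothesis says that $\sum_{i=1}^Kd_i\m J_i=0$. Therefore
\begin{equation*}
|\E\m C|^2=2v\Big|\sum_{i\in\mathcal B}d_i\m J_i\Big|^2\le Cvb^2w.
\end{equation*}
By (\ref{eqn:split}) and (\ref{eqn:lsi}), $I(Z;N+W)\le C(b+K^{-1/3}/b)w\le CK^{-1/6}w$.
\end{proof}

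Such a signal also helps little when it is added to a linear one. The use of a transport coupling to compare entropies follows \cite{PW2016}. What we need here is an error that is linear in $w$.

\begin{lemma}\label{lem:decouple}
Suppose $\E[NZ\tp]=0$, and let $Z'$ be a copy of $Z$ independent of $(N,W)$. For every $m\times n$ matrix $\m J$,
\begin{equation*}
I(Z;\m JZ+N+W)\le I(Z';\m JZ'+N+W)+C\epsilon w.
\end{equation*}
\end{lemma}
\begin{proof}
Put $Y_0=N+W$, $Y=\m JZ+Y_0$, $Y'=\m JZ'+Y_0$ and $\iota=I(Z;Y_0)$. Then
\begin{equation}\label{eqn:diffent}
I(Z;Y)-I(Z';Y')=h(Y)-h(Y')+\iota.
\end{equation}
Let $\m Q=\m I+\m J\m J\tp$. The density $q$ of $Y'$ is the $\mathcal N(0,\m Q)$ density multiplied by $e^{\Lambda}$, where
\begin{equation*}
\Lambda(y)=\log\E\exp\left(N\tp\m Q^{-1}y-\tfrac12N\tp\m Q^{-1}N\right).
\end{equation*}
This function is convex, grows at most quadratically, and has gradient $\m Q^{-1}\E[N|Y'=y]$. Since $|\m J\tp\m Q^{-1}|_\op\le1$, we have $\|\m J\tp\nabla\Lambda(Y')\|\le\|N\|$.

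By Fact 1, applied given $Y_0$, we can couple $(Z,Y_0)$ and $(Z',Y_0)$ so that $\|Z-Z'\|^2\le2\iota$. The vectors $Y$ and $Y'$ have the same second moments, because $Z$ is uncorrelated with $Y_0$. Hence
\begin{align*}
h(Y)-h(Y')&\le-\E\log q(Y)+\E\log q(Y')=\E\Lambda(Y')-\E\Lambda(Y)\\
&\le\E\ip{\nabla\Lambda(Y')}{\m J(Z'-Z)}\le\sqrt{2\iota}\,\|N\|.
\end{align*}
Now use (\ref{eqn:diffent}) and Lemma \ref{lem:indep}.
\end{proof}

\subsection{The bound}\label{sec:bound}
Let $\alpha=\max_i\Theta_{ii}$, which is at most $1-1/C$, and define
\begin{equation*}
\beta=\big(\max_ip_i\big)\,\lambda_{\max}(\m\Theta)\,\max_{k\ge2}k\alpha^{k-2}.
\end{equation*}
In general $\beta\le C\lambda_{\max}(\m\Sigma)/K$. In the difference model $\beta=\max_{k\ge2}k\rho^{k-1}$.

\begin{theorem}\label{thm:lower}
For every $\delta$-regular pair,
\begin{equation*}
D^*\ge D_\infty\ge\frac{\exp(-CK^{-1/12}s)}{1+s\max\{1,\beta\}}.
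\end{equation*}
In the difference model, the denominator equals $1+\kappa(\rho)\En$.
\end{theorem}
\begin{proof}
First consider deterministic encoders $X_i=\sqrt Pc_if_i(S_i)$. Then $Y=\sqrt sX+W$ with $X=\Delta^{-1}\sum_ic_if_i$. The only constraint we use is
\begin{equation}\label{eqn:power}
\sum_ip_i\|f_i\|^2\le n.
\end{equation}
For a function $g$ of $S_i$, let $\mathcal D_ig=\E[gU_i\tp|A_i]/\Gamma_{ii}$. This is the Jacobian of $a\mapsto\E g(a+U_i)$ at $A_i$. It satisfies $\|\mathcal D_ig\|^2\le\|g\|^2/\Gamma_{ii}$ and $\E\mathcal D_ig=\E[gS_i\tp]$. Define
\begin{equation*}
\m L=\E[XZ\tp|A]=\sum_ip_i\mathcal D_if_i,\qquad \Lb=\E\m L,\qquad g_i=f_i-\Lb S_i,\qquad u=\sum_ip_i\|g_i\|^2.
\end{equation*}
Thus $u$ measures how far the encoders are from one common linear map. Since $\sum_ip_i\E[g_iS_i\tp]=0$,
\begin{equation}\label{eqn:pyth}
|\Lb|^2+u\le n,\qquad \m L-\Lb=\sum_ip_i\mathcal D_ig_i,\qquad \|\m L-\Lb\|^2\le Cu.
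\end{equation}
We have $X=\E[X|A]+\m LZ+N$, where $N=\sum_iN_i$ and
\begin{equation*}
N_i=\frac{c_i}\Delta\big(f_i-\E[f_i|A]-\m LU_i\big)=\frac{c_i}\Delta\big(g_i-\E[g_i|A]-(\m L-\Lb)U_i\big).
\end{equation*}
Given $A$, each $N_i$ is a centered function of $U_i$, and $\E[NZ\tp|A]=0$. By (\ref{eqn:var}), (\ref{eqn:sizes}) and (\ref{eqn:pyth}),
\begin{equation}\label{eqn:Nsize}
\sum_i\|N_i\|^2\le Cu,\qquad \|N\|^2\le Cu.
\end{equation}
Put $\mathcal I(t)=I(Z;\sqrt tX+W|A)$. Since $A$ is independent of $Z$, we have $I(Z;Y)\le\mathcal I(s)$. Lemma \ref{lem:decouple}, applied given $A$, yields
\begin{equation}\label{eqn:core}
\mathcal I(t)\le I\big(Z';\sqrt t(\m LZ'+N)+W\,\big|\,A\big)+C\epsilon tu.
\end{equation}

Next, for square integrable $g$ and $g'$,
\begin{equation*}
\E\ip{\mathcal D_ig}{\mathcal D_jg'}=\sum_{k\ge1}k\,\Theta_{ij}^{k-1}\ip{\hat g_k}{\hat g'_k}.
\end{equation*}
Indeed, for $g=e^{\ip x{S_i}-|x|^2/2}$ and $g'=e^{\ip y{S_j}-|y|^2/2}$ both sides equal $\ip xy e^{\Theta_{ij}\ip xy}$. The general case follows by bilinearity and density. Insert this identity into $\|\sum_ip_i\mathcal D_ig_i\|^2$. The term $k=1$ vanishes, because $\sum_ip_i\hat g_{i,1}=0$. Schur's inequality bounds the other terms and gives
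\begin{equation*}
\|\m L-\Lb\|^2\le\sum_{k\ge2}k\lambda_{\max}(\m\Theta)\alpha^{k-2}\sum_ip_i^2|\hat g_{i,k}|^2\le\beta u.
\end{equation*}
Hence $\|\m L\|^2\le n-(1-\beta)u$. Revealing $N$ bounds the mutual information on the right of (\ref{eqn:core}) by $\frac12\E\log\det(\m I_n+t\m L\tp\m L)$. By concavity,
\begin{equation}\label{eqn:main}
\mathcal I(t)\le\frac n2\log\left(1+t-(1-\beta)\frac{tu}n\right)+C_1\epsilon tu.
\end{equation}
As $0\le u\le n$, this gives $I(Z;Y)\le\frac n2\log(1+s\max\{1,\beta\})+C_1\epsilon sn$.

For a randomized code, let $nx(\omega)$ be the left side of (\ref{eqn:power}) given $\omega$, so that $\E x(\omega)\le1$. After rescaling, the last bound holds given $\omega$ with $sx(\omega)$ in place of $s$. It is concave and increasing in $s$, so Jensen's inequality and (\ref{eqn:rd}) finish the proof.
\end{proof}

\section{Uncoded Transmission}\label{sec:uncoded}
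With $X_i=\sqrt Pc_iS_i$ the receiver sees $\sqrt sZ+W$, and linear estimation gives $D=1/(1+s)$. The error term in (\ref{eqn:main}) is proportional to $u$, so it vanishes for this scheme. This is what makes an exact result possible at finite $K$.

\begin{theorem}\label{thm:uncoded}
For every $\delta\in(0,1]$ there are positive constants $K_0,s_0,\gamma$, depending only on $\delta$, such that
\begin{equation*}
D^*=\frac1{1+P\,c\tp\m\Sigma c}
\end{equation*}
in each of the following cases.
\begin{enumerate}
\item[(a)] The pair $(\m\Sigma,c)$ is $\delta$-regular, $K\ge K_0$, and $s\ge s_0$.
\item[(b)] The pair is $\delta$-regular, $K\ge K_0$, and $\lambda_{\max}(\m\Sigma)\le\gamma K$. Here $P$ is arbitrary.
\item[(c)] In the difference model, $\rho<1/2$ and $K\ge K_*(1-2\rho)^{-24}$, where $K_*$ is an absolute constant. Here $P$ is arbitrary.
\end{enumerate}
\end{theorem}
Since $s\ge\delta KP$, case (a) covers every fixed $P>0$ once $K$ is large enough.

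For the proof, let $m=n$ and keep the notation of Section \ref{sec:bound}. Until the last step, the encoders are deterministic and satisfy (\ref{eqn:power}). Define
\begin{equation*}
\Omega(t)=\mathcal I(t)-\frac n2\log(1+t).
\end{equation*}
We must show that $\Omega(s)\le0$.

\subsection{Passing to a higher SNR}
Let $t\le s$, and realize the output $Y_t$ at SNR $t$ as a degraded version of the output $Y_s$ at SNR $s$. By Fact 2,
\begin{equation*}
\mathcal I(s)-\mathcal I(t)=I(Z;Y_s|Y_t,A)\le I(X;Y_s|Y_t,A)=\frac12\int_t^s\mmse(X|Y_\tau,A)\,d\tau.
\end{equation*}
By (\ref{eqn:pyth}) and (\ref{eqn:Nsize}), $\|X-\E[X|A]\|^2\le na$ with $a=1+Cu/n$. Linear estimation and concavity in $a$ bound the integrand by
\begin{equation*}
\frac{na}{1+\tau a}\le\frac n{1+\tau}+\frac{Cu}{(1+\tau)^2}.
\end{equation*}
Therefore
\begin{equation}\label{eqn:lift}
\Omega(s)\le\Omega(t)+\frac{C_2u}{1+t}\qquad\text{for all }s\ge t.
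\end{equation}

\subsection{Optimality at all SNRs}
Suppose that $\beta<1$. Put $t_0=4C_2/(1-\beta)$, and assume that $C_1\epsilon\le(1-\beta)/(4(1+t_0))$. This holds when $K\ge C(1-\beta)^{-24}$. For $t\le t_0$, inequality (\ref{eqn:main}) gives
\begin{equation*}
\Omega(t)\le-\frac{(1-\beta)tu}{2(1+t)}+C_1\epsilon tu\le-\frac{(1-\beta)tu}{4(1+t)}\le0.
\end{equation*}
In particular $\Omega(t_0)\le-C_2u/(1+t_0)$. By (\ref{eqn:lift}), $\Omega(s)\le0$ for all $s$. In case (b), choose $\gamma$ so that $\beta\le1/2$. In case (c), the model is $\frac12$-regular and $\beta=2\rho$.

\subsection{Optimality above a fixed received SNR}
If $\beta>1$, a code can increase $\|\m L\|$ by letting the gain $\m L$ vary with $A$. We show that this variation forces the code to create noise that the receiver cannot remove.

For a matrix $\m M$ with singular values $\sigma_j$, define
\begin{equation*}
\phi(\m M)=\sum_j\frac{\sigma_j^2}{1+\sigma_j^2},\qquad \chi(\m M)=\sum_j\chi(\sigma_j),\qquad
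\chi(\sigma)=\begin{cases}\sigma^2,&\sigma\le1,\\2\sigma-1,&\sigma>1.\end{cases}
\end{equation*}
Singular value thresholding gives
\begin{equation}\label{eqn:huber}
\chi(\m M)=\min_{\m M=\m M'+\m M''}\big\{|\m M'|^2+2|\m M''|_*\big\}.
\end{equation}
So $\chi$ is even and convex, and $\chi(\m M)\le|\m M|^2$. Since $\chi(k\m M)\le k^2\chi(\m M)$ for $k\ge1$, we also have $\chi(\sum_{j=1}^k\m M_j)\le k\sum_{j=1}^k\chi(\m M_j)$.

Let $v=\lambda_{\min}(\m\Gamma)/2$. Write $U_i=U_i'+\sqrt v\,V_i$, where $U'$ is a Gaussian family and the $V_i$ are standard Gaussian, independent of each other and of $(A,U')$. Put $A_i'=A_i+U_i'$ and
\begin{equation*}
\m F_i=v^{-1/2}\E[f_iV_i\tp|A_i'],\qquad \m M_i=\m F_i-\m L,\qquad \Phi=\frac1K\sum_i\E\phi(\m M_i).
\end{equation*}
The matrix $\m F_i$ is a local gain of encoder $i$, and $\Phi$ measures the disagreement between these gains. We have $\E[\m F_i|A]=\mathcal D_if_i$ and $\m F_i-\Lb=v^{-1/2}\E[g_iV_i\tp|A_i']$. Bessel's inequality and (\ref{eqn:pyth}) give
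\begin{equation}\label{eqn:Fsize}
\sum_ip_i\|\m F_i-\E\m F_i\|^2\le Cu,\qquad \sum_ip_i\|\m M_i\|^2\le Cu.
\end{equation}

\begin{lemma}\label{lem:poincare}
$\E\chi(\m L-\Lb)\le C\Phi+u/6$.
\end{lemma}
\begin{proof}
Fix $i$, and let $A_i''$ be a conditionally independent copy of $A_i'$ given $A$. These two vectors have correlation $\Theta_{ii}/(1-v)\le1-v$. Let $\mathsf P$ be the operator $(\mathsf PF)(A_i')=\E[F(A_i'')|A_i']$. By Mehler's formula, it contracts centered functions by the factor $1-v$ or better. By Jensen's inequality, it does not increase $\E\chi$.

The matrix $\m F_i(A_i')-\m F_i(A_i'')$ is a difference of two copies of $\m M_i$. Hence $\E\chi(\m F_i-\mathsf P\m F_i)\le4\E\chi(\m M_i)$. For every integer $k\ge1$,
\begin{equation*}
\m F_i-\E\m F_i=\sum_{j=0}^{k-1}\mathsf P^j(\m F_i-\mathsf P\m F_i)+\mathsf P^k(\m F_i-\E\m F_i),
\end{equation*}
and so
\begin{equation*}
\E\chi(\m F_i-\E\m F_i)\le8k^2\E\chi(\m M_i)+2(1-v)^{2k}\|\m F_i-\E\m F_i\|^2.
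\end{equation*}
Separating the singular values at a level $r>0$ gives $\chi(\m M)\le(1+r^2)\phi(\m M)+2|\m M|^2/r$. Since $\m L-\Lb=\sum_ip_i\E[\m F_i-\E\m F_i|A]$, convexity and (\ref{eqn:Fsize}) yield
\begin{equation*}
\E\chi(\m L-\Lb)\le Ck^2(1+r^2)\Phi+C\left(k^2/r+(1-v)^{2k}\right)u.
\end{equation*}
Choose first $k$ and then $r$ large, depending only on $\delta$.
\end{proof}

\begin{lemma}\label{lem:noise}
For $t\ge4$,
\begin{equation*}
\int_4^t\mmse(N|\sqrt\tau N+W,A)\,d\tau\ge(\log t-C)\Phi-C\epsilon tu.
\end{equation*}
\end{lemma}
\begin{proof}
Revealing $A'$ can only reduce the integrand. Fix $(A,A')$, and take all expectations conditionally on it until the last step. Each $N_i$ is then a function of $V_i$, with $\E[V_iN_i\tp]=c_i\sqrt v\,\m M_i\tp/\Delta$. Center the $N_i$. This leaves the estimation error unchanged and does not increase $w=\sum_i\|N_i\|^2$, which now equals $\|N\|^2$. Define
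\begin{equation*}
\m B_i=\frac\delta{c_i\sqrt K}\m M_i(\m I+\m M_i\tp\m M_i)^{-1},\qquad
\m\Pi=\frac1K\sum_i\m M_i(\m I+\m M_i\tp\m M_i)^{-1}\m M_i\tp,
\end{equation*}
and let $T=\sum_i\m B_iV_i$ and $\theta=\delta\sqrt{vK}/\Delta\in[1/C,1]$. Then
\begin{equation*}
|\m B_i|_\op\le K^{-1/2},\qquad 0\preceq\m\Pi\preceq\m I,\qquad \|T\|^2\le\tr\m\Pi,\qquad \E[TN\tp]=\theta\m\Pi.
\end{equation*}
The vector $\xi=T-\sqrt\tau\,\theta\m\Pi W$ therefore satisfies $\E\ip\xi N=\theta\tr\m\Pi$ and $\|\xi\|^2\le(1+\tau\theta^2)\tr\m\Pi$.

Let $\psi$ and $\hat W$ be the conditional means of $N$ and $W$ given $\sqrt\tau N+W$. Since $\sqrt\tau\psi=\sqrt\tau N+W-\hat W$, we have $\sqrt\tau\,\E[\psi W\tp]=\m I-\E[\hat W\hat W\tp]$, whose operator norm is at most $1$. Also $\|\psi\|^2\le w$. Applying (\ref{eqn:stein}) to the signals $\sqrt\tau N_i$ gives $|\E\ip\xi\psi|\le3K^{-1/6}\sqrt\tau\,w$. Put $a=\theta/(1+\tau\theta^2)$, so that $2a\sqrt\tau\le1$. Then
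\begin{equation*}
\|N-\psi\|^2\ge2a\E\ip\xi{N-\psi}-a^2\|\xi\|^2\ge\frac{\theta^2\tr\m\Pi}{1+\tau\theta^2}-3K^{-1/6}w.
\end{equation*}
Average over $(A,A')$, using $\E\tr\m\Pi=\Phi$ and (\ref{eqn:Nsize}), and integrate over $\tau$.
\end{proof}

We now bound the right side of (\ref{eqn:core}) for $t\ge6$. Fix $A$. Let $\m Q$ be $\m L\m L\tp$ with every eigenvalue below $1/4$ raised to $1/4$. Add independent Gaussian noise to $\m LZ'$ to obtain $G\sim\mathcal N(0,\m Q)$, and put $\tilde Y=\sqrt t(G+N)+W$. Conditioning on the added noise shows that the mutual information in (\ref{eqn:core}) is at most $I(G;\tilde Y)$. By the chain rule,
\begin{align*}
I(G;\tilde Y)&=I(G;\tilde Y|N)+I(N;\tilde Y)-I(N;\tilde Y|G)\\
&\le\tfrac12\log\det(\m I+t\m Q)+I(N;2N+W)-I(N;\sqrt tN+W),
\end{align*}
where we used $\m Q\succeq\m I/4$. Averaging over $A$ and applying Fact 2 and Lemma \ref{lem:noise}, we get
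\begin{equation}\label{eqn:selfnoise}
\mathcal I(t)\le\tfrac12\E\log\det(\m I+t\m Q)-\tfrac12(\log t-C)\Phi+C\epsilon tu.
\end{equation}

For $t\ge6$ and every $\sigma\ge0$,
\begin{equation}\label{eqn:tangent}
\log\frac{1+t\max\{\sigma^2,1/4\}}{1+t}\le\frac t{1+t}\big(\chi(\sigma)-1\big).
\end{equation}
For $\sigma<1/2$, the left side is at most $\log(5/14)<-1$. For $1/2\le\sigma\le1$, this is $\log x\le x-1$. For $\sigma\ge1$, the left side is concave in $\sigma$ and the right side is its tangent at $1$.

Let $\m L-\Lb=\m M'+\m M''$ attain the minimum in (\ref{eqn:huber}). Since $\E\m M'+\E\m M''=0$, we can write $\m L=(\Lb+\m M'-\E\m M')+(\m M''-\E\m M'')$. Hence
\begin{equation}\label{eqn:chiL}
\E\chi(\m L)\le|\Lb|^2+\|\m M'\|^2+4\E|\m M''|_*\le n-u+2\E\chi(\m L-\Lb).
\end{equation}
Combining (\ref{eqn:selfnoise})--(\ref{eqn:chiL}) with Lemma \ref{lem:poincare}, and using $\frac13\le\frac t{2(1+t)}\le\frac12$, gives
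\begin{equation*}
\Omega(t)\le-\frac u6-\frac12(\log t-C_3)\Phi+C_4\epsilon tu.
\end{equation*}
Choose $t_1\ge6$ with $\log t_1\ge C_3$ and $C_2/(1+t_1)\le1/12$. Then choose $K_0$ so that $C_4\epsilon t_1\le1/12$ for $K\ge K_0$. Both choices depend only on $\delta$. We obtain $\Omega(t_1)\le-u/12$, and (\ref{eqn:lift}) gives $\Omega(s)\le0$ for all $s\ge t_1$.

\subsection{Randomized codes}
Define $x=x(\omega)$ as in the proof of Theorem \ref{thm:lower}. In cases (b) and (c), the information given $\omega$ is at most $\frac n2\log(1+sx)$. In case (a) it is at most $\frac n2\log(1+\max\{sx,t_1\})$, because a code that is admissible at a lower power is also admissible at a higher one. Take $s_0=e(1+t_1)$. In every case the bound then lies below
\begin{equation*}
\frac n2\left(\log(1+s)+\frac s{1+s}(x-1)\right).
\end{equation*}
Averaging gives $I(Z;Y|\omega)\le\frac n2\log(1+s)$. By (\ref{eqn:rd}), $D\ge1/(1+s)$, which proves Theorem \ref{thm:uncoded}.\hfill$\square$

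\section{Tensor Product Coding Scheme}\label{sec:tensor}
We now show that Theorem \ref{thm:lower} is asymptotically tight for the difference when the bandwidth is unlimited. It will follow that the SNR condition in Theorem \ref{thm:uncoded}(a) cannot be dropped, and that the constant $1/2$ in Theorem \ref{thm:uncoded}(c) cannot be increased.

\begin{theorem}\label{thm:tensor}
Consider the difference model.
\begin{enumerate}
\item[(a)] For fixed $\rho\in[0,1)$ and fixed total energy $\En>0$,
\begin{equation*}
\lim_{K\to\infty}D_\infty=\frac1{1+\kappa(\rho)\En}.
\end{equation*}
\item[(b)] For $\rho\in(1/2,1)$ there are $K_1$ and $\En_1>0$, depending only on $\rho$, such that $D^*<1/(1+(1-\rho)\En)$ whenever $K\ge K_1$ and $0<\En\le\En_1$.
\end{enumerate}
\end{theorem}

In the scheme, a weak pilot adds coherently over the channel and tells the receiver the common part. Each user then sends a tensor product of pieces of its source, and the receiver linearizes the sum around the pilot. Rank one tensor signals have been used for a different purpose, digital random access, in \cite{Decurninge2021}.

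\begin{proof}
Fix integers $k,q\ge1$ and a pilot energy $\En_p\in(0,\En)$. Let $n=kq$, and split each vector in $\mathbb{R}^n$ into $k$ pieces of length $q$, indexed by superscripts.

In the first $n$ channel uses, user $i$ sends $\sqrt{\En_p/K}\,S_i$. The receiver scales the output to a standard Gaussian vector $R$. This vector has the same correlation $r>0$ with every $S_i$, and
\begin{equation*}
r^2=\frac{\En_p\,(1+(K-1)\rho)^2}{K\big(1+\En_p(1+(K-1)\rho)\big)}\longrightarrow\rho\qquad(K\to\infty).
\end{equation*}
In the next $q^k$ channel uses, user $i$ sends the entries of
\begin{equation*}
c_i\sqrt{\frac{k(\En-\En_p)}{Kq^{k-1}}}\ S_i^1\otimes\dots\otimes S_i^k.
\end{equation*}
The two phases together use energy $n\En/K$ per user, as required.

To estimate $Z^1$, the receiver contracts the received tensor with $q^{-(k-1)/2}R^2\otimes\dots\otimes R^k$. It obtains
\begin{equation*}
Y^1=\sqrt{\frac{k(\En-\En_p)}K}\sum_ic_i\pi_iS_i^1+\tilde W,\qquad \pi_i=\prod_{j=2}^k\frac{\ip{S_i^j}{R^j}}q.
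\end{equation*}
Here $\tilde W$ has unit variance per coordinate and is uncorrelated with every function of the sources and $R$. The $\pi_i$ are exchangeable and independent of the first pieces of the sources. They satisfy $\E\pi_i=r^{k-1}$ and
\begin{equation*}
\Var(\pi_i)=\left(r^2+\frac{1+r^2}q\right)^{k-1}-r^{2k-2}\le\frac{3^k}q.
\end{equation*}
Thus
\begin{equation*}
Y^1=\sqrt{k(\En-\En_p)}\left(r^{k-1}\sqrt{1-\rho}\,Z^1+\Xi\right)+\tilde W,\qquad \Xi=\frac1{\sqrt K}\sum_ic_i(\pi_i-r^{k-1})S_i^1.
\end{equation*}
The vector $\Xi$ is uncorrelated with $Z^1$. Since $\sum_{i\ne j}c_ic_j=-K$, its variance per coordinate is $\Var(\pi_1)-\rho\Cov(\pi_1,\pi_2)\le2\cdot3^k/q$. The other pieces of $Z$ are estimated from the same tensor in the same way. Linear estimation gives
\begin{equation}\label{eqn:tensor}
\frac1D\ge1+\frac{(\En-\En_p)\,k(1-\rho)r^{2k-2}}{1+2k3^k\En/q}.
\end{equation}
Choose $k$ to attain $\kappa(\rho)$. Let $K\to\infty$, then $q\to\infty$ and $\En_p\to0$. Together with Theorem \ref{thm:lower}, this proves (a).

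For (b), note that $\kappa(\rho)\ge2\rho(1-\rho)>1-\rho$. Choose $\kappa'<\kappa(\rho)$ and $\En_0>0$ with $\kappa'/(1+\kappa'\En_0)>1-\rho$. By (\ref{eqn:tensor}), there are fixed $k,q,\En_p,K_1$ for which the scheme with energy $\En_0$ has distortion at most $1/(1+\kappa'\En_0)$ for all $K\ge K_1$. Put $\En_1=\En_0kq/(kq+q^k)$. For $\En\le\En_1$, apply this scheme to a fraction $\En/\En_0$ of the samples in a long block, and estimate the other samples by zero. This needs at most one channel use per sample and meets the energy constraint. Therefore
\begin{equation*}
1-D^*\ge\frac{\kappa'\En}{1+\kappa'\En_0}>(1-\rho)\En>1-\frac1{1+(1-\rho)\En}.\qedhere
\end{equation*}
\end{proof}

Degree $k$ attains $\kappa(\rho)$ exactly when $\frac{k-1}k\le\rho\le\frac k{k+1}$. On this interval $\kappa$ decreases to $(\frac k{k+1})^k>1/e$, and $\kappa(\rho)\to1/e$ as $\rho\to1$. The tensor signals of two users have correlation $\pm\rho^k$, whose magnitude also tends to $1/e$. The scheme thus uses partially correlated inputs, which was the aim of the common dither in \cite{SV2008}.

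\section{Conclusion}\label{sec:conc}
For a regular linear function of sufficiently many correlated Gaussian sources, with matched powers and one channel use per sample, no code improves on uncoded transmission once the received SNR exceeds a constant. This includes lattice codes with any form of dither. For the difference of equicorrelated sources, the SNR condition is unnecessary when $\rho<1/2$ and necessary when $\rho>1/2$. With unlimited bandwidth, tensor product codes attain the many-user limit at every total energy. We have not determined the smallest $K$ for which uncoded transmission is optimal, or the value of $D^*$ at small and moderate received SNR when $\rho\ge1/2$.

\end{document}
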